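# Common zeros and fixed points in spaces not isomorphic to a Hilbert space: every compact metric space occurs

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A\subset E\times E^*$ be maximal monotone and let $T:E\to E$ be generalized nonexpansive in the sense of Ibaraki and Takahashi. In a Hilbert space, $F(T)\cap A^{-1}0$ is convex. We prove that if $E$ is uniformly convex, uniformly smooth and not isomorphic to a Hilbert space, then every nonempty compact metric space is homeomorphic to such a set. In fact, a generic continuous image of the given compact space in $E$ is of this form. This yields an isomorphic characterization of Hilbert spaces among uniformly convex spaces. An example shows that "isomorphic" cannot be replaced by "isometric".

## 1. Introduction

Let $E$ be a uniformly convex and uniformly smooth real Banach space with duality mapping $J$, and put
$$\varphi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
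Many iterative methods look for a zero of a maximal monotone operator that is also a fixed point of a mapping $T$. They are usually formulated in one of two settings.

In the first, the operator is $A\subset E\times E^*$ and $T$ is hemi-relatively nonexpansive, that is, $\varphi(p,Tx)\le\varphi(p,x)$ for $p\in F(T)$. Both $A^{-1}0$ and $F(T)$ are convex, and the iterates converge to a generalized projection (see, e.g., [12]). In the second, the operator goes from $E^*$ to $E$ and $T$ is generalized nonexpansive, that is,
$$\varphi(Tx,p)\le\varphi(x,p)\qquad\text{for }p\in F(T).\tag{1.1}$$
Here the relevant sets have convex images under $J$, and sunny generalized nonexpansive retractions replace the projections (see [8, 13]).

Aibinu [1] draws on both settings. His monotone hybrid algorithm composes the resolvent of $A\subset E\times E^*$ with the retractions of [8, 13], and its stated limit is a retraction of the initial point onto $F(T)\cap A^{-1}0$. The defining inequality for $T$ is printed in [1] in the hemi-relative order, in which case this intersection is convex. The retractions of [8, 13], however, satisfy (1.1), and this is what "generalized nonexpansive" will mean here. The combination suggests a question.

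*What can $F(T)\cap A^{-1}0$ look like when $A\subset E\times E^*$ is maximal monotone and $T$ satisfies (1.1)?*

Each of the two sets is contractible. Their intersection has the form $C\cap J^{-1}D$, with $C\subset E$ and $D\subset E^*$ closed and convex. By a theorem of Beurling and Livingston [4], it is a single point when $C$ and $D$ are translates of a closed subspace and of its annihilator. Khan and Li [11] gave examples in which $J^{-1}D$ is not convex, and Németh [16] studied when the polars of convex cones, which are sets of this type, are convex. Talponen [20, Theorem 4.1] showed that a uniform near-convexity condition on $J$ forces $E$ to be isomorphic to a Hilbert space. These last results concern the loss of convexity, and we know of no earlier description of the possible topological types.

We show that, when $E$ is not isomorphic to a Hilbert space, every nonempty compact metric space occurs (Theorem 3.3 and Corollary 3.4). No further regularity of the norm is assumed. The theorem also covers spaces very close to Hilbert space, such as the 2-convexified Tsirelson space with any equivalent uniformly convex and uniformly smooth norm.

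The idea can be seen in $\ell_p^3$, $p\neq2$. For $u,v\ge0$, the third coordinate of $J(u,v,u+v)$ is the sum of the first two exactly when $uv=0$ (compare [16, Proposition 5]). Thus a linear condition on $Jx$ can impose a nonconvex condition on $x$. In a general space we replace the coordinates by independent copies of a concentrated random vector, and run this test at many scales at once. If a point with $uv\ne0$ passed all the tests, a chain of inequalities through the scales would conflict with the failure of cotype 2.

The random sampling below is a form of Maurey's empirical method. Successive reduction of the number of vectors in a Gaussian sum was used to estimate type and cotype constants by Johnson and Naor [9]. The final category argument follows the pattern of the classical embedding theorem in [7].

## 2. Preliminaries

If $E$ is uniformly convex and uniformly smooth, then so is $E^*$. Its duality mapping is $J^{-1}$, and both $J$ and $J^{-1}$ are uniformly continuous on bounded sets. The closed convex hull is denoted by $\overline{\mathrm{co}}$ and the Euclidean norm by $|\cdot|$.

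**Definition 2.1. Solution sets:** A *solution set* in $E$ is a nonempty set $F(T)\cap A^{-1}0$, where $A\subset E\times E^*$ is maximal monotone and $T:E\to E$ satisfies (1.1) for all $x\in E$.

**Lemma 2.2.** *Let $E$ be uniformly convex and uniformly smooth. The solution sets are exactly the nonempty sets $C\cap J^{-1}D$, with $C\subset E$ and $D\subset E^*$ closed and convex. One may take $A$ to be the subdifferential of the indicator function of $C$, and $T$ to be a continuous sunny generalized nonexpansive retraction onto $J^{-1}D$.*

*Proof.* The set $A^{-1}0$ is closed and convex. A point $p$ is fixed by $T$ if and only if $\varphi(Tx,p)\le\varphi(x,p)$ for all $x$, as the choice $x=p$ shows. These inequalities are affine in $Jp$, so $JF(T)$ is closed and convex.

Conversely, the indicated subdifferential is maximal monotone [18] and has zero set $C$. The generalized projection $\Pi_D$ of $E^*$ onto $D$ is continuous [2], and $J^{-1}\Pi_DJ$ is a sunny generalized nonexpansive retraction onto $J^{-1}D$ [13]. ∎

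Every random vector below is square integrable and takes values in a finite-dimensional subspace. The symbols $g_j$ and $\epsilon_j$ denote independent standard Gaussian variables and random signs, independent of the vectors they multiply.

**Definition 2.3. Cotype:** $E$ has *cotype* $q\in[2,\infty)$ if there is a constant $c$ with $(\sum\|x_i\|^q)^{1/q}\le c\,\mathbb E\|\sum g_ix_i\|$ for all finite families. This agrees with the usual definition by random signs (see [6]).

**Definition 2.4. Concentration:** A random vector $Z$ is *$\sigma$-concentrated* if $\operatorname{Var}\|x+Z\|\le\sigma^2$ for all $x\in E$. We also put
$$\Delta(Z,Z')=\sup_{x\in E}\big|\,\mathbb E\|x+Z\|-\mathbb E\|x+Z'\|\,\big| .$$
This quantity depends only on the two laws and is at most $\mathbb E\|Z-Z'\|$. It is homogeneous, and it does not increase when the same independent vector is added to both arguments.

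We shall use the following known results.

**Lemma 2.5** ([10]). *If $E$ is uniformly convex and smooth and $R>0$, there is a strictly increasing function $\psi$ on $[0,2R]$ with $\psi(0)=0$ and $\psi(\|x-y\|)\le\varphi(x,y)$ whenever $\|x\|,\|y\|\le R$.*

**Lemma 2.6** (see [6]). *A uniformly convex space $E$ has finite cotype. If, in addition, $E$ and $E^*$ both have cotype 2, then $E$ is isomorphic to a Hilbert space.*

Indeed, $E$ is $K$-convex by Pisier's theorem [17]. Cotype 2 of $E^*$ therefore gives type 2 of $E$, and Kwapień's theorem [14] applies.

**Lemma 2.7** (see [15, Chapters 3, 4, 6] and [5, Chapter 3]). *Let $X_1,\dots,X_n$ be independent random vectors. All suprema below are over $\|x^*\|\le1$.*

(i) *$\mathbb E\|\sum(X_j-\mathbb EX_j)\|\le2\,\mathbb E\|\sum\epsilon_jX_j\|\le\sqrt{2\pi}\,\mathbb E\|\sum g_jX_j\|$. If the $X_j$ are symmetric, then $\mathbb E\|\sum a_jX_j\|\le\max|a_j|\;\mathbb E\|\sum X_j\|$ for scalars $a_j$.*

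(ii) *If the $X_j$ are identically distributed and $\|X_j\|\le b$, then*
$$\mathbb E\sup\sum_j\langle X_j,x^*\rangle^2\le n\sup\mathbb E\langle X_1,x^*\rangle^2+8b\,\mathbb E\Big\|\sum_j\epsilon_jX_j\Big\|.$$

(iii) (Efron–Stein) *Let $f$ be a square integrable function of the $X_j$, and let $f_j$ be obtained from it by replacing $X_j$ with an independent copy. Then $\operatorname{Var}f\le\sum\mathbb E(f-f_j)_+^2$. In particular, if each $X_j$ is $\sigma$-concentrated, then $\sum a_jX_j$ is $|a|\sigma$-concentrated.*

(iv) *A centered Gaussian vector $G$ is $\sigma$-concentrated with $\sigma^2=\sup\mathbb E\langle G,x^*\rangle^2$. If its covariance is dominated by that of a centered Gaussian vector $G'$, then $\mathbb E\|x+G\|\le\mathbb E\|x+G'\|$ for all $x$.*

## 3. Main Results

For $l=0,1,2,\dots$ put
$$\lambda_l=2^{\lfloor\sqrt l\rfloor},\qquad d_l=4\lambda_l^2/\lambda_{l+1}^2\in\{1,4\}.$$
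The sequence $\lambda_l$ grows faster than every power of $l$ and more slowly than every exponential.

The first lemma produces a random vector of norm about one which, under repeated averaging, dissolves into Gaussian pieces whose sum is small.

**Lemma 3.1.** *Let $E$ be a uniformly convex and smooth Banach space without cotype 2. There is $\theta>0$ with the following property. For each $\kappa\in(0,1/4)$, with $\sigma_l=\kappa2^{-\theta l}$, there are $L\ge1$, symmetric random vectors $Z_0,\dots,Z_L$ and centered Gaussian vectors $G_1,\dots,G_L$, all independent, such that:*

(a) *$\mathbb E\|Z_0\|\ge1/2$, $\ \mathbb E\|Z_l\|\le2$ for all $l$, and $\mathbb E\|Z_L\|\le\sigma_L$;*

(b) *$Z_l$ (for $l\le L$) and $G_{l+1}$ (for $l<L$) are $\sigma_l$-concentrated;*

(c) *if $l<L$ and $W_l$ is $d_l^{-1/2}$ times the sum of $d_l$ independent copies of $Z_l$, then $\Delta(W_l,\,Z_{l+1}+G_{l+1})\le\sigma_l$;*

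(d) *$\mathbb E\|G_1+\dots+G_L\|\le\kappa$.*

*Proof.* Let $E$ have cotype $q$. In this proof, $c$ denotes constants depending only on $E$ and $q$. A large integer $N\ge2$ will be fixed in Step 4.

**Step 1: Choice of a distribution.** Since cotype 2 fails, there are nonzero $x_1,\dots,x_k$ with
$$\sum\|x_i\|^2=1,\qquad\mathbb E\Big\|\sum g_ix_i\Big\|\le\frac{\kappa}{4\sqrt N}.$$
Let $\xi$ be obtained by choosing $i$ with probability $\|x_i\|^2$ and multiplying $x_i/\|x_i\|$ by a random sign. It has the same covariance as $\sum g_ix_i$. For independent copies $\xi_j$, put
$$b_n=\mathbb E\Big\|n^{-1/2}\sum_{j\le n}g_j\xi_j\Big\|.$$
Then $b_N\ge1/(2\sqrt N)$. By the finite-dimensional central limit theorem, $b_n\to\mathbb E\|\sum g_ix_i\|\le\kappa b_N/2$. Hence $\max_{n\ge N}b_n$ is attained at some $n_0\ge N$.

Put $\zeta=\xi/b_{n_0}$, $G=\sum g_ix_i/b_{n_0}$, $M=1+1/b_{n_0}$ and $S_n=n^{-1/2}\sum_{j\le n}g_j\zeta_j$. Cotype $q$ gives $b_{n_0}\ge n_0^{1/q-1/2}/c$. Therefore, for all $n\ge n_0$,
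$$\mathbb E\|S_n\|\le\mathbb E\|S_{n_0}\|=1,\qquad\mathbb E\|G\|\le\kappa/2,\qquad M/\sqrt n\le c\,n^{-1/q}.\tag{3.1}$$

**Step 2: Removal of the directions of large variance.** Let $w_1,w_2,\dots$ be independent random signs, independent of $\zeta$, and put $\zeta^0=\zeta$. Given $\zeta^m$, let
$$s_m^2=\max_{\|x^*\|\le1}\mathbb E\langle\zeta^m,x^*\rangle^2$$
be attained at $x_{m+1}^*$, and define
$$h_{m+1}=\frac{\langle\zeta^m,x^*_{m+1}\rangle+w_{m+1}}{\sqrt{1+s_m^2}},\qquad z_{m+1}=\mathbb E(h_{m+1}\zeta),\qquad\zeta^{m+1}=\zeta^m-h_{m+1}z_{m+1}.$$
By induction, $(h_i)$ is the Gram–Schmidt orthonormalization of the variables $f_i=\langle\zeta,x_i^*\rangle+w_i$. Moreover, $\mathbb E(h_i\zeta^m)$ equals $0$ for $i\le m$ and $z_i$ for $i>m$, and $s_m$ is nonincreasing.

The Gram matrix of $f_1,\dots,f_m$ dominates the identity. Thus, pointwise,
$$\sum_{i\le m}h_i^2\le\sum_{i\le m}f_i^2\le mM^2.\tag{3.2}$$
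Bessel's inequality gives
$$\sum_{i>m}\langle z_i,x^*\rangle^2\le\mathbb E\langle\zeta^m,x^*\rangle^2\qquad(m\ge0,\ x^*\in E^*).\tag{3.3}$$
Note that $s_0\le\sqrt{\pi/2}\;\mathbb E\|G\|\le1$. From (3.3) with $m=0$ and Lemma 2.7(iv), all finite sums satisfy
$$\Big\|\sum a_iz_i\Big\|\le|a|,\qquad\mathbb E\Big\|\sum g_iz_i\Big\|\le\kappa/2.\tag{3.4}$$
In particular, $\|\zeta^m\|\le2\sqrt m\,M$ for $m\ge1$. For $i\le m$,
$$\|z_i\|\ge\langle z_i,x_i^*\rangle=\frac{s_{i-1}^2}{\sqrt{1+s_{i-1}^2}}\ge\frac{s_m^2}2 .$$
So cotype $q$ and (3.4) yield
$$s_m^2\le c\,m^{-1/q}.\tag{3.5}$$

**Step 3: Estimates for samples.** Let $n\ge n_0$ and $1\le m\le n^{1/(4q)}$. By (3.1),
$$m^2M/\sqrt n\le c\,n^{-1/(2q)}\le c\,m^{-2}.\tag{3.6}$$
Take $n$ independent copies $(\zeta_j,\zeta_j^m,\mathbf h_j)$ of $(\zeta,\zeta^m,\mathbf h)$, where $\mathbf h=(h_1,\dots,h_m)$. Define random operators $B:\ell_2^n\to E$ and $H:\ell_2^n\to\ell_2^m$ by
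$$Ba=n^{-1/2}\sum_ja_j\zeta_j^m,\qquad Ha=n^{-1/2}\sum_ja_j\mathbf h_j .$$
With $g=(g_1,\dots,g_n)$, put
$$S_{n,m}=Bg=S_n-\sum_{i\le m}(Hg)_i\,z_i .$$
Since $\mathbb E|Hg|\le\sqrt m$, we have $\mathbb E\|S_{n,m}\|\le2\sqrt m$. Hence $\mathbb E\|n^{-1}\sum\epsilon_j\zeta_j^m\|\le c\sqrt{m/n}$. Using Lemma 2.7(ii), (3.2), (3.5) and (3.6), we get
$$\mathbb E\|B\|^2\le s_m^2+\frac{c\,mM}{\sqrt n}\le c\,m^{-1/q},\qquad\mathbb E\|HH^T-I\|^2\le\frac{\mathbb E|\mathbf h|^4}{n}\le\frac{m^2M^2}n,\tag{3.7}$$
the second estimate being a computation of the Hilbert–Schmidt norm. The $i$-th column of $BH^T$ is the average of $n$ independent copies of the centered vector $h_i\zeta^m$. By Lemma 2.7(i) and (3.2),
$$\sum_{i\le m}\mathbb E\|BH^Te_i\|\le m\cdot2\sqrt m\,M\cdot c\sqrt{m/n}\le c\,n^{-1/(2q)}.\tag{3.8}$$

We next show that $Bg$ and $Hg$ are nearly independent. As $m\le n$, we can write $H=(HH^T)^{1/2}O$ with $OO^T=I$, where $O$ depends only on the sample. Then $\|H-O\|\le\|HH^T-I\|$. Let $\gamma=Og$, let $\gamma'$ be a new independent standard Gaussian vector in $\ell_2^m$, and put
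$$g'=g+O^T(\gamma'-\gamma).$$
Given the sample, $g'$ and $\gamma$ are independent standard Gaussian vectors. Hence $Bg'$ has the law of $S_{n,m}$, and $\gamma$ is independent of $Bg'$ and of the sample. Since $Hg-\gamma=((HH^T)^{1/2}-I)\gamma$, it follows from (3.6)–(3.8) that
$$\mathbb E|Hg-\gamma|\le c\,n^{-1/(2q)},$$
$$\mathbb E\|Bg-Bg'\|\le2\,\mathbb E\|BH^T\gamma\|+2\sqrt m\;\mathbb E\big(\|B\|\,\|H-O\|\big)\le c\,n^{-1/(2q)}.$$
The first bound and (3.4) give
$$\big|\,\mathbb E\|S_{n,m}\|-\mathbb E\|S_n\|\,\big|\le\kappa/2+c\,n^{-1/(2q)}.\tag{3.9}$$
For $1\le m'\le m$ we have $S_{n,m'}=Bg+\sum_{m'<i\le m}(Hg)_iz_i$. So the two bounds together give
$$\Delta\Big(S_{n,m'},\ Bg'+\sum_{m'<i\le m}\gamma_iz_i\Big)\le c\,n^{-1/(2q)}.\tag{3.10}$$

Finally, fix $x\in E$. Put $X_j=n^{-1/2}g_j\zeta_j^m$, and let $x^*$ be a norming functional of $x+\sum X_j$. Replacing $X_j$ by an independent copy $X_j'$ lowers the norm of this vector by at most $|\langle X_j-X_j',x^*\rangle|$. Lemma 2.7(iii) and (3.7) give
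$$\operatorname{Var}\|x+S_{n,m}\|\le\mathbb E\max_jg_j^2\cdot\mathbb E\|B\|^2+s_m^2\le c\,m^{-1/q}\log n.\tag{3.11}$$

**Step 4: The sequence.** Put
$$n_l=n_04^l/\lambda_l^2,\qquad m_l=\lfloor n_l^{1/(4q)}\rfloor,\qquad\theta=1/(20q^2).$$
Then $n_{l+1}=d_ln_l$ and $n_l\ge N2^{l-1}$. Let $Z_l$ have the law of $S_{n_l,m_l}$, and let $G_{l+1}$ have the law of $\sum_{m_l<i\le m_{l+1}}g_iz_i$. Take all these vectors independent. The vector $W_l$ in (c) has the law of $S_{n_{l+1},m_l}$, and $G_{l+1}$ is $s_{m_l}$-concentrated by (3.3) and Lemma 2.7(iv).

By (3.5) and (3.9)–(3.11), each of the following is at most $c\,n_l^{-2\theta}$: the number $s_{m_l}$, the concentration parameter of $Z_l$, the distance in (c), and the last term of (3.9) for $n=n_l$. Fix $N$ with $c(N/2)^{-2\theta}\le\kappa$. Then they are all at most $\kappa2^{-2\theta l}\le\sigma_l$. This proves (b), (c) and, by (3.1) and (3.9), the first two assertions of (a). Assertion (d) follows from (3.4).

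All $Z_l$ take values in $\operatorname{span}\{x_1,\dots,x_k\}$. Expansion in an Auerbach basis of this space gives $\mathbb E\|Z_l\|\le k\,s_{m_l}\le k\kappa2^{-2\theta l}$. So $\mathbb E\|Z_L\|\le\sigma_L$ for large $L$. ∎

The second lemma is the substitute for the computation in $\ell_p^3$.

**Lemma 3.2.** *Let $E$ be a uniformly convex and smooth Banach space without cotype 2. Let $K$ be a nonempty compact subset of a finite-dimensional subspace, and let $\varepsilon,r\in(0,1)$. There are $y_0,y_1,y_2\in E$ with*
$$\|y_0\|+\|y_1\|+\|y_2\|\le r\tag{3.12}$$
*and the following property. For $p=(a,u,v)\in P:=K\times[0,1]^2$, put $x(p)=a+y_0+uy_1+vy_2$, and let $P_0=\{p\in P:uv=0\}$. Then*
$$Jx(p)\notin\overline{\mathrm{co}}\;Jx(P_0)\qquad\text{for all }p=(a,u,v)\in P\text{ with }u,v\ge\varepsilon .$$

*Proof.* We apply Lemma 3.1 with a small $\kappa\le r/8$. Constants $c$ may now depend on $E,K,\varepsilon,r$, but never on $\kappa$, $L$, $l$ or $p$.

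**Step 1: A random choice of $y_0,y_1,y_2$.** For a number $\rho>0$ to be fixed shortly, put
$$\tau_l=(l+1)^{-2},\qquad\rho_l=\frac{\rho}{\lambda_l}\prod_{j<l}(1+5\tau_j),\qquad t_l=\rho_l/2 .$$
Thus
$$\rho\le\lambda_l\rho_l\le e^9\rho,\qquad\rho_{l+1}=\sqrt{d_l}\;t_l(1+5\tau_l).\tag{3.13}$$
Let $I_l$ be the set of positive multiples of $\tau_l$ not exceeding $3/\varepsilon$. Take a copy $G_l'$ of each $G_l$. For each $l<L$, take copies $X_l^{\alpha\beta},U_l^\alpha,V_l^\beta,W_l^i$ of $Z_l$, where $\alpha,\beta\in I_l$ and $1\le i\le d_l$. All these vectors and the original ones are to be independent. Define $y_0,y_1,y_2$ by
$$\begin{aligned}y_0+uy_1+vy_2={}&\rho Z_0+\sum_{l=1}^L\big(\rho_lZ_l+\rho_lG_l+G_l'\big)\\&+\sum_{l<L}t_l\Big[\sum_{\alpha,\beta}(\alpha u+\beta v)X_l^{\alpha\beta}+\sum_\alpha(\alpha u+\tau_l)U_l^\alpha\\&\qquad\qquad+\sum_\beta(\beta v+\tau_l)V_l^\beta+(1+4\tau_l)\sum_iW_l^i\Big].\end{aligned}$$
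By (a) and (d), the left side of (3.12) has expectation at most
$$\kappa+c_0\,\rho\,\varepsilon^{-3}\sum_{l\ge0}(l+1)^4/\lambda_l ,$$
where $c_0$ is an absolute constant. The series converges. Fix $\rho$, independently of $\kappa$, so that the second term is at most $r/8$ and all $\rho_l\le1/2$. Then (3.12) holds with probability at least $3/4$.

**Step 2: Changes that hardly increase the norm.** Let $l<L$ and $W_l=d_l^{-1/2}\sum_iW_l^i$. We count $Z_l$ among its own copies. A *modification of level $l$* is a function $x'(p)$ obtained from $x(p)$ by one of four operations:

1. interchanging the coefficients of two copies of $Z_l$;
2. reversing the sign of the coefficient of one copy of $Z_l$;
3. interchanging the coefficient $\sqrt{d_l}\,t_l(1+4\tau_l)$ of $W_l$ with the coefficient $\rho_{l+1}$ of $Z_{l+1}+G_{l+1}$;
4. replacing $\rho_{l+1}G_{l+1}+G'_{l+1}$ by $2\rho_{l+1}G_{l+1}+(1-3\rho_{l+1}^2)G'_{l+1}$.

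There are at most $c(l+1)^8$ such modifications. Fix one of them and fix $p$. Then $x(p)=Q+Y$ and $x'(p)=Q+Y'$, where the unchanged part $Q$ is independent of $(Y,Y')$. By (b) and Lemma 2.7(iii), both $Y$ and $Y'$ are $c\sigma_l$-concentrated. Moreover,
$$\mathbb E\|z+Y'\|\le\mathbb E\|z+Y\|+c\sigma_l\qquad(z\in E).$$
For operations 1 and 2, the two laws coincide. For operation 3, they coincide once $Z_{l+1}+G_{l+1}$ is replaced by an independent copy of $W_l$, and by (c) this costs at most $c\sigma_l$. For operation 4, use Lemma 2.7(iv) and the inequality $4s^2+(1-3s^2)^2\le1+s^2$ for $0\le s\le1/2$.

Conditioning on $Q$, we obtain $\mathbb E(\|x'(p)\|-\|x(p)\|)_+\le c\sigma_l$.

Let $\delta_l$ be the supremum of $(\|x'(p)\|-\|x(p)\|)_+$ over all $p\in P$ and all modifications of level $l$. Put $k=\dim\operatorname{span}K+2$. For $0<s\le1$, the set $P$ has an $s$-net of at most $cs^{-k}$ points. The Lipschitz constants of $x$ and of each $x'$ have expectation at most $c$. Taking $s=\sigma_l^{1/(k+1)}$ gives
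$$\mathbb E\,\delta_l\le c(l+1)^8\,(s^{-k}\sigma_l+s)\le c(l+1)^8\sigma_l^{1/(k+1)}.$$
Now collect all the errors in one variable,
$$\Theta=\sum_{l<L}\frac{\lambda_l^2\,\delta_l}{\tau_l}+\lambda_L\|Z_L\|+\Big\|\sum_{l=1}^L\lambda_l\rho_lG_l'\Big\|+\Big(\frac12-\|Z_0\|\Big)_+ .$$
Since $\sigma_l$ decays exponentially, the first term has expectation at most $c\kappa^{1/(k+1)}$. The other three have expectation at most $c\kappa$, by (a), (b), (d), (3.13) and Lemma 2.7(i). By Markov's inequality there is an outcome for which (3.12) holds and
$$\Theta\le c\,\kappa^{1/(k+1)}.\tag{3.14}$$
Fix such an outcome. The rest of the proof is deterministic.

**Step 3: Inequalities for $Jx(p)$.** Put $R=1+\max_{a\in K}\|a\|$, so that $\|x(p)\|\le R$. Write $[Y]=\langle Y,Jx(p)\rangle$. For every modification of level $l$,
$$[x'(p)-x(p)]\le\|x(p)\|\,\big(\|x'(p)\|-\|x(p)\|\big)\le R\delta_l .$$
Put $\eta_l=R\delta_l/(t_l\tau_l)$. By (3.13), $\sum_{l<L}\lambda_l\eta_l\le c\Theta$.

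Let $Y,Y'$ be copies of $Z_l$ with coefficients $s,s'$ at $p$. Operations 1 and 2 change $x(p)$ by $(s'-s)(Y-Y')$ and by $-2sY$, respectively. Hence
$$[Y]\le[Y']+\eta_l\quad\text{if }s'\ge s+t_l\tau_l,\qquad\qquad[Y]\ge-\eta_l\quad\text{if }s\ge t_l\tau_l.\tag{3.15}$$
By (3.13), operations 3 and 4 give in the same way
$$[W_l]\le[Z_{l+1}]+[G_{l+1}]+\eta_l,\qquad[G_{l+1}]\le3\rho_{l+1}[G'_{l+1}]+\eta_l.\tag{3.16}$$
These inequalities hold at every $p\in P$.

If $v=0$, then (3.15) gives $[X_l^{\alpha\beta}]\le[U_l^\alpha]+\eta_l$ and $[V_l^\beta]\ge-\eta_l$. The case $u=0$ is symmetric. So for all $p\in P_0$, all $l<L$ and all $\alpha,\beta\in I_l$,
$$[X_l^{\alpha\beta}]\le[U_l^\alpha]+[V_l^\beta]+2\eta_l.\tag{3.17}$$

**Step 4: Passing through the levels.** Suppose that $p=(a,u,v)$ has $u,v\ge\varepsilon$ and $Jx(p)\in\overline{\mathrm{co}}\,Jx(P_0)$. Inequality (3.17) is a closed convex condition on $Jx(p)$, so it holds at this $p$ as well.

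For each $l<L$, choose $\alpha,\beta\in I_l$ such that $\alpha u$ and $\beta v$ lie in $[1+\tau_l,1+2\tau_l]$. At $p$, the coefficient of $Z_l$ is $2t_l$ and that of $X_l^{\alpha\beta}$ is at least $2t_l(1+\tau_l)$. The coefficients of $U_l^\alpha$ and $V_l^\beta$ are at most $t_l(1+3\tau_l)$, and that of $W_l^i$ is $t_l(1+4\tau_l)$. By (3.15) and (3.17),
$$[Z_l]\le[X_l^{\alpha\beta}]+\eta_l\le[U_l^\alpha]+[V_l^\beta]+3\eta_l\le2[W_l^i]+5\eta_l .$$
Average over $i$, use $2/\sqrt{d_l}=\lambda_{l+1}/\lambda_l\le2$, and apply (3.16). This gives
$$\lambda_l[Z_l]\le\lambda_{l+1}[Z_{l+1}]+3\lambda_{l+1}\rho_{l+1}[G'_{l+1}]+9\lambda_l\eta_l .$$
Summing over $l<L$, we obtain
$$[Z_0]\le R\lambda_L\|Z_L\|+3R\,\Big\|\sum_{l=1}^L\lambda_l\rho_lG_l'\Big\|+9\sum_{l<L}\lambda_l\eta_l\le c\Theta.\tag{3.18}$$

For small $\kappa$ we have $\Theta\le1/4$, and so $\|Z_0\|\ge1/4$. Put $x=x(p)$ and $x'=x-2\rho Z_0$. This is a modification of level $0$, so $\|x'\|\le\|x\|+\delta_0\le\|x\|+\Theta$. Let $\psi$ be the function of Lemma 2.5 for the radius $R+1$. By (3.18) and (3.14),
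$$\psi(\rho/2)\le\varphi(x',x)=\|x'\|^2-\|x\|^2+4\rho[Z_0]\le c\,\kappa^{1/(k+1)}.$$
The left side is positive and does not depend on $\kappa$. If $\kappa$ was chosen small enough, no such $p$ exists. ∎

**Theorem 3.3.** *Let $E$ be a uniformly convex and uniformly smooth Banach space that is not isomorphic to a Hilbert space, and let $\Omega$ be a nonempty compact metric space. Give $C(\Omega,E)$ the supremum norm. There is a dense $G_\delta$ subset of $C(\Omega,E)$ whose members $f$ are injective and satisfy*
$$\overline{\mathrm{co}}\,f(\Omega)\ \cap\ J^{-1}\big(\overline{\mathrm{co}}\,Jf(\Omega)\big)=f(\Omega).\tag{3.19}$$

*Proof.* **Step 1: Reduction by duality.** The map $f\mapsto Jf$ is a homeomorphism of $C(\Omega,E)$ onto $C(\Omega,E^*)$. It preserves injectivity, and (3.19) for $f$ is equivalent to the corresponding identity for $Jf$ in $E^*$. By Lemma 2.6, one of $E$ and $E^*$ fails cotype 2. We may therefore assume that $E$ does.

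**Step 2: Dense open sets.** Let $\mathcal P$ be the weak\* compact set of Borel probability measures on $\Omega$. Partitions of unity show that maps with values in finite-dimensional subspaces are dense in $C(\Omega,E)$. It follows that $(f,\mu)\mapsto\int f\,d\mu$ is norm continuous on $C(\Omega,E)\times\mathcal P$, and that $\overline{\mathrm{co}}\,f(\Omega)=\{\int f\,d\mu:\mu\in\mathcal P\}$. The same holds in $E^*$.

Let $u,v:\Omega\to[0,1]$ be continuous with $uv=0$, and let $\varepsilon\in(0,1)$. Denote by $\mathcal O(u,v,\varepsilon)$ the set of $f$ for which
$$J\Big(\int f\,d\mu\Big)=\int Jf\,d\nu\tag{3.20}$$
has no solution $\mu,\nu\in\mathcal P$ with $\int u\,d\mu\ge\varepsilon$ and $\int v\,d\mu\ge\varepsilon$. This set is open, because $\mathcal P\times\mathcal P$ is compact.

To see that it is dense, let $f$ take values in a finite-dimensional subspace and let $r\in(0,1)$. Apply Lemma 3.2 with $K=\overline{\mathrm{co}}\,f(\Omega)$, and put $\tilde f=f+y_0+uy_1+vy_2$. Then $\|\tilde f-f\|\le r$. Since $\tilde f(\Omega)\subset x(P_0)$, we have $\int J\tilde f\,d\nu\in\overline{\mathrm{co}}\,Jx(P_0)$ for every $\nu$. On the other hand,
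$$\int\tilde f\,d\mu=x\Big(\int f\,d\mu,\int u\,d\mu,\int v\,d\mu\Big).$$
Lemma 3.2 shows that $\tilde f\in\mathcal O(u,v,\varepsilon)$.

**Step 3: The category argument.** For each pair of disjoint nonempty members $U,V$ of a countable base of $\Omega$, put
$$u=\min\{1,\operatorname{dist}(\cdot,\Omega\setminus U)\},\qquad v=\min\{1,\operatorname{dist}(\cdot,\Omega\setminus V)\}.$$
By Baire's theorem, the intersection of the sets $\mathcal O(u,v,1/n)$ over all these pairs and all $n\ge2$ is a dense $G_\delta$. Let $f$ belong to it.

If the support of $\mu$ contains two points, then $\int u\,d\mu$ and $\int v\,d\mu$ are both positive for one of the pairs. Thus (3.20) forces $\mu$ to be a point mass, which proves (3.19).

If $f(s)=f(s')$, then (3.20) holds with both $\mu$ and $\nu$ equal to the average of the point masses at $s$ and $s'$. Hence $s=s'$. ∎

Together with Lemma 2.2, the theorem answers the question of the introduction for compact sets.

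**Corollary 3.4.** *Let $E$ be uniformly convex, uniformly smooth and not isomorphic to a Hilbert space. Every nonempty compact metric space is homeomorphic to some $F(T)\cap A^{-1}0$, where $A$ is the subdifferential of the indicator function of a compact convex set and $T$ is a continuous sunny generalized nonexpansive retraction of $E$ onto a compact set. Moreover, for every nonempty compact $S\subset E$ and every $r>0$, there is a homeomorphism of $S$ onto such a set that moves no point by more than $r$.*

*Proof.* Take $f$ from Theorem 3.3, and apply Lemma 2.2 with $C=\overline{\mathrm{co}}\,f(\Omega)$ and $D=\overline{\mathrm{co}}\,Jf(\Omega)$. For the last assertion, take $\Omega=S$ and $f$ within $r$ of the inclusion. ∎

**Corollary 3.5.** *A uniformly convex Banach space is isomorphic to a Hilbert space if and only if it has an equivalent uniformly convex and uniformly smooth norm for which some nonempty compact metric space is not homeomorphic to any solution set.*

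*Proof.* For a Hilbert norm, solution sets are convex, so the two-point space does not occur. The converse is Corollary 3.4. ∎

Three short complements concern the hypothesis of Theorem 3.3 and the noncompact case.

**Example 3.6.** The space $E=\ell_4^2\oplus_2\ell_2$ is uniformly convex and uniformly smooth, and it is not isometric to a Hilbert space. Its duality mapping is $J(a,h)=(Ja,h)$. If $S=C\cap J^{-1}D$ is a compact solution set, then the first coordinate projection $\pi:S\to\pi(S)\subset\ell_4^2$ has convex fibers. By the Vietoris–Begle theorem [19, Chapter 6], $S$ has the same Čech cohomology as the planar compact set $\pi(S)$. Hence $\check H^2(S)=0$, and $S$ is not homeomorphic to the 2-sphere.

**Proposition 3.7.** *A uniformly convex and uniformly smooth Banach space in which all solution sets are connected is a Hilbert space.*

*Proof.* The solution set $[a,b]\cap J^{-1}[Ja,Jb]$ contains $a$ and $b$. Being connected, it is the whole segment. Thus $J[a,b]\subset[Ja,Jb]$ for all $a,b$.

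Let $a,b$ be linearly independent. Then so are $Ja,Jb$. For $t\ge1$ we have $a+b\in[a,a+tb]$, so $J(a+tb)-Ja$ is a multiple of the nonzero vector $J(a+b)-Ja$. Dividing by $t$ and letting $t\to\infty$ shows that $Jb$ is such a multiple too. Hence $J(a+b)\in Ja+\mathbb RJb$, and by symmetry $J(a+b)\in Jb+\mathbb RJa$. Therefore $J(a+b)=Ja+Jb$. So $J$ is linear, and $\|x\|^2=\langle x,Jx\rangle$ satisfies the parallelogram law. ∎

**Proposition 3.8.** *Let $E$ be uniformly convex and uniformly smooth, and let it contain $\mathbb R\oplus_pY$ isometrically, where $1<p<\infty$, $p\ne2$ and $Y$ is an infinite-dimensional Banach space. Then every nonempty Polish space is homeomorphic to a solution set. In particular, for these $p$, the solution sets in $\ell_p$ and $L_p[0,1]$ are, up to homeomorphism, exactly the nonempty Polish spaces.*

*Proof.* We may take $Y$ separable. Its unit sphere is then homeomorphic to $\mathbb R^{\mathbb N}$ (see [3]), so it contains a closed copy $S$ of the given Polish space. Let $e$ be a unit vector of the summand $\mathbb R$. Differentiation of the norm gives
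$$\langle e,J(e+y)\rangle=(1+\|y\|^p)^{2/p-1}\qquad(y\in Y).$$
Put $C=e+\overline{\mathrm{co}}\,S$ and $D=\{x^*:\langle e,x^*\rangle=2^{2/p-1}\}$. Then
$$C\cap J^{-1}D=e+\{y\in\overline{\mathrm{co}}\,S:\|y\|=1\}.$$
For each such $y$ there are $s_n\in S$ with $\langle s_n,Jy\rangle\to1$. Lemma 2.5 gives $s_n\to y$, so $y\in S$. Hence $C\cap J^{-1}D=e+S$. For the last assertion, note that closed subsets of a separable Banach space are Polish. ∎

## 4. Conclusion

The zero set of $A\subset E\times E^*$ is convex in $E$, whereas the fixed point set of a mapping satisfying (1.1) becomes convex in $E^*$. When $E$ is uniformly convex, uniformly smooth and not isomorphic to a Hilbert space, their intersection can be any nonempty compact metric space up to homeomorphism, for instance a Cantor set, a sphere or a pseudo-arc.

This bears on iterative methods. A generalized nonexpansive retract of $E$ has a convex image under $J$, so it is connected. By Proposition 3.7, in every uniformly convex and uniformly smooth space other than a Hilbert space, some set $F(T)\cap A^{-1}0$ admits no such retraction. A general convergence theorem with this retraction as its limit therefore needs further hypotheses for the class (1.1).

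Two questions are left open. The first is whether all nonempty Polish spaces occur under the assumptions of Theorem 3.3. The second is which equivalent norms on $\ell_2$ realize all nonempty compact metric spaces: $\mathbb R\oplus_4\ell_2$ does, and $\ell_4^2\oplus_2\ell_2$ does not.
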